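# Multi-block alternating forward–backward splitting in finite dimension: convergence under Slater's condition and a counterexample without it

Claude

*Autonomous unpublished manuscript*

**Abstract**
We study the direct Gauss–Seidel extension, to any number of blocks, of the alternating forward–backward penalty method for linearly constrained convex problems in finite dimension. The step sizes are square summable and decay regularly, for instance as $n^{-q}$ with $1/2<q\le1$. If a solution exists and Slater's condition holds, the iterates have finite length and converge to a solution, whatever the order of the blocks in each sweep. No correction step, strong convexity, error bound or Łojasiewicz inequality is used. If Slater's condition is weakened to the existence of a Lagrange multiplier and the decay exponent is less than one, the iterates converge exactly when the objective values stay bounded above. This can fail. For each $q\in(1/2,1]$ we construct a three-block problem, with a unique solution and a multiplier, on which the iterates spiral to infinity.

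**Keywords** Convex optimization · Forward–backward splitting · Multi-block problems · Penalization · Finite length

## 1 Introduction

When several groups of variables are tied by a linear constraint, the simplest strategy is to update them one after another, always using the newest information. For two groups this is well understood. The constraint can be handled with a multiplier, as in the alternating direction method of multipliers (ADMM), or with an increasing quadratic penalty. The second approach was developed for proximal steps in [2]. Molinari, Peypouquet and Roldan [15] combined a gradient step in one block with a proximal step in the other, and proved convergence of the iterates whenever a Lagrange multiplier exists. Accelerated two-block penalty schemes are studied in [18].

With three or more groups, the direct extension of ADMM can diverge [9] (see also [19]). Convergent variants add a correction step [12], update in parallel with additional proximal terms [11], reorganize the splitting [8], or combine small dual steps with an error bound [13]. Penalty methods that move all the variables simultaneously also converge [3,7], but their explicit steps are limited by the norm of the whole constraint operator. We ask whether the method of [15] can simply be run through many blocks, without any modification.

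The usual arguments do not answer this question. The proof in [15] shows that a distance to each solution is almost monotone, through a cancellation that is specific to two blocks. The Kurdyka–Łojasiewicz approach [1,6] handles many blocks, but convex functions need not satisfy the required inequality. In fact, for smooth convex functions, exact alternating minimization can fail to converge and regularization paths can have infinite length [5]. The length bounds for self-contracted curves and sequences [4,10,14,17] require a monotonicity of distances that Gauss–Seidel sweeps lack. Moreover, in a penalty method the function being decreased changes at every sweep.

We show that, in finite dimension and for regularly decaying steps, the answer depends on the constraint qualification. Under Slater's condition the direct extension converges on every solvable problem. If one only assumes a multiplier, which suffices for two blocks, it can diverge with three. To our knowledge, neither fact was known. The positive result combines a geometric inequality, valid for arbitrary finite sequences, with estimates that compare each iterate with its distant past and its distant future.

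Section 2 states the algorithm and the results. Section 3 proves convergence and gives last-iterate rates. Section 4 contains an application and the counterexample.

## 2 Algorithm, hypotheses and main results

Let $X=X_1\times\dots\times X_m$ and $Z$ be Euclidean spaces, let $A_i:X_i\to Z$ be linear, and let $c\in Z$. For $x=(x^1,\dots,x^m)$, write $Ax=\sum_iA_ix^i$. We consider

$$\min\Big\{F(x)=f(x)+\sum_{i=1}^m g_i(x^i)\ :\ Ax=c\Big\},\tag{$\mathcal P$}$$

with solution set $\mathcal S$ and optimal value $F^*$. Given $\gamma>0$, set

$$\Psi(x)=\frac\gamma2\|Ax-c\|^2 .$$

Each block is declared *explicit* or *implicit*. Updating block $i$ at a point $v$ with step $\lambda$ produces the point $v_+$ that differs from $v$ only in that block and satisfies

$$v^i-v_+^i-\lambda\nabla_if(v)-\nabla_i\Psi(\tilde v)\in\lambda\,\partial g_i(v_+^i),\qquad
\tilde v=\begin{cases}v&\text{if $i$ is explicit,}\\ v_+&\text{if $i$ is implicit.}\end{cases}\tag{1}$$

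In both cases, (1) is the optimality condition of a strongly convex problem in $X_i$.

For $n\ge1$, the point $x_n$ is obtained from $x_{n-1}$ by updating every block once with step $\lambda_n$. The order is arbitrary and may change with $n$. We call $(x_n)$ a *run*. The method of [15], with exact proximal steps, is the case of one explicit block with $g_1=0$ followed by one implicit block, with $f$ depending only on the first.

**Hypothesis (H):**

- $(\mathbf H_1)$ The spaces are finite-dimensional. The function $f$ is convex with $L$-Lipschitz gradient. Each $g_i$ is proper, lower-semicontinuous and convex.
- $(\mathbf H_2)$ The set $\mathcal S$ is nonempty, and there is $z^*\in Z$ with $F(x)+\langle z^*,Ax-c\rangle\ge F^*$ for all $x$.
- $(\mathbf H_3)$ The sequence $(\lambda_n)$ is positive, nonincreasing and in $\ell^2$, with $\sup_n(\lambda_{n+1}^{-1}-\lambda_n^{-1})<+\infty$. Moreover, $n\tau_n$ has a finite limit $q$, where $\tau_n=\lambda_n/\lambda_{n+1}-1$.
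- $(\mathbf H_4)$ Every explicit block satisfies $\gamma\|A_i\|^2<2$.

These are the hypotheses of [15], with finite dimension and the existence of $q$ added. Condition $(\mathbf H_4)$ involves one block at a time.

If $q_-<q<q_+$, then $(1+1/n)^{q_-}\le1+\tau_n\le(1+1/n)^{q_+}$ for large $n$. Hence

$$(n/s)^{q_+}\le\lambda_s/\lambda_n\le(n/s)^{q_-}\qquad\text{for all large $n$ and all $s\ge n$.}\tag{2}$$

Hypothesis $(\mathbf H_3)$ also gives $n\lambda_n^2\to0$ and $\inf_n n\lambda_n>0$, so $q\in[1/2,1]$. It holds for $\lambda_n=(n+n_0)^{-q}$ with $1/2<q\le1$, and for $\lambda_n=n^{-1/2}\log^{-\beta}(n+1)$ with $\beta>1/2$.

We use Slater's condition in the form

$$c\in\operatorname{ri}A(\operatorname{dom}F).\tag{$\mathbf Q$}$$

If $\mathcal S\neq\emptyset$, then $(\mathbf Q)$ implies $(\mathbf H_2)$ [16, Theorems 6.6 and 28.2]. Condition $(\mathbf Q)$ holds for every feasible problem whose functions $g_i$ are real-valued.

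**Theorem 1** *Let $(\mathbf H)$ and $(\mathbf Q)$ hold. Every run satisfies $\sum_n\|x_n-x_{n-1}\|<+\infty$ and converges to a point of $\mathcal S$. Moreover,*

$$\|Ax_n-c\|=o\big(n^{-1/2}\big)\qquad\text{and}\qquad|F(x_n)-F^*|=o\Big(\frac1{n\lambda_n}\Big).\tag{3}$$

**Theorem 2** *Let $(\mathbf H)$ hold with $q<1$. For any run, the following are equivalent:*

(i) *$\sup_{n\ge1}F(x_n)<+\infty$;*

(ii) *$(x_n)$ is bounded;*

(iii) *the conclusions of Theorem 1 hold.*

**Theorem 3** *Let $q\in(1/2,1]$ and $\gamma=1$. There is a problem on $\mathbf R^2\times\mathbf R^2\times\mathbf R^3$, with two explicit blocks and one implicit block, that satisfies $(\mathbf H_1)$, $(\mathbf H_2)$ and $(\mathbf H_4)$, has a unique solution, and has the following property. For every sufficiently large integer $n_0$, some run with fixed cyclic order and steps $\lambda_n=(n+n_0)^{-q}$ satisfies*

$$\|x_n\|\to+\infty\qquad\text{and}\qquad F(x_n)\to+\infty .$$

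*There is also such a problem in which all blocks are implicit, with a number of blocks depending on $q$.*

For $q<1$, the quantity $n\lambda_n$ is comparable to $\sum_{k\le n}\lambda_k$. Thus (3) gives, for the last iterate, a little-$o$ form of the rate obtained in [15] for the best and averaged iterates.

## 3 Convergence analysis and rate

Throughout this section $(\mathbf H)$ holds, a run is fixed, and we normalize $F^*=0$. Set

$$H_n=\Psi+\lambda_nF,\qquad\delta_n=\|x_n-x_{n-1}\|,\qquad F_n=F(x_n),\qquad\Psi_n=\Psi(x_n).$$

The letter $C$ denotes constants that may depend on the run, but not on iteration indices. We begin with the standard descent properties of a sweep (compare [1,6]).

**Lemma 4** *There are $a,b>0$ such that, for all large $n$,*

$$H_n(x_n)+a\delta_n^2\le H_n(x_{n-1}),\qquad\text{and some }\xi_n\in\partial H_n(x_n)\text{ satisfies }\|\xi_n\|\le b\delta_n.\tag{4}$$

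*Proof* Consider one update (1), and put $d=v_+-v$. The subdifferential inequality gives

$$\lambda_ng_i(v_+^i)-\lambda_ng_i(v^i)\le-\|d\|^2-\langle\lambda_n\nabla f(v)+\nabla\Psi(\tilde v),d\rangle .$$

We also have $f(v_+)-f(v)\le\langle\nabla f(v),d\rangle+\frac L2\|d\|^2$. The quantity $\Psi(v_+)-\Psi(v)-\langle\nabla\Psi(\tilde v),d\rangle$ is at most $\frac\gamma2\|A_i\|^2\|d\|^2$ for an explicit block, and at most $0$ for an implicit one. Summing over the sweep, and using $(\mathbf H_4)$ and $\lambda_n\to0$, we get the first inequality.

Define the $i$-th component of $\xi_n$ as

$$v^i-v^i_++\lambda_n\big(\nabla_if(x_n)-\nabla_if(v)\big)+\nabla_i\Psi(x_n)-\nabla_i\Psi(\tilde v).$$

Then $\xi_n\in\partial H_n(x_n)$ by (1). The bound follows because $v$ and $\tilde v$ are within $\delta_n$ of $x_n$. □

Since $\xi_n-\nabla\Psi(x_n)\in\lambda_n\partial F(x_n)$, every $v\in\operatorname{dom}F$ satisfies

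$$\langle\xi_n,x_n-v\rangle\ge\lambda_n\big(F_n-F(v)\big)+2\Psi_n-\gamma\langle Ax_n-c,Av-c\rangle.\tag{5}$$

Let $\kappa=\|z^*\|/\sqrt{2\gamma}$, so that $F+2\kappa\sqrt\Psi\ge0$ by $(\mathbf H_2)$. Then

$$H_n+\kappa^2\lambda_n^2=\big(\sqrt\Psi-\kappa\lambda_n\big)^2+\lambda_n\big(F+2\kappa\sqrt\Psi\big)\ge0.\tag{6}$$

Let $V_n$ be the square root of this function, and set $W_n=V_n(x_n)+\kappa\lambda_n$.

**Lemma 5** *For large $n$, we have $\max\{\Psi_n,H_n(x_n)\}\le W_n^2$ and*

$$W_{n+1}^2+a\delta_{n+1}^2\le W_n^2.$$

*In particular, $(\Psi_n)$ is bounded and $\|x_n\|^2=o(n)$.*

*Proof* The first claim follows from (6). That formula also shows that $V_n(x)$ is the norm of a vector in $\mathbf R^2$. Replacing $\lambda_n$ by $\lambda_{n+1}$ moves its first coordinate by $\kappa(\lambda_n-\lambda_{n+1})$ and does not increase the second. Hence $V_{n+1}(x_n)+\kappa\lambda_{n+1}\le W_n$.

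By (4), $V_{n+1}(x_{n+1})^2+a\delta_{n+1}^2\le V_{n+1}(x_n)^2$. This remains true after adding $\kappa\lambda_{n+1}$ to both values of $V_{n+1}$, which gives the displayed inequality. Finally, $(\delta_n)\in\ell^2$ implies $\sum_{s\le n}\delta_s=o(\sqrt n)$. □

### 3.1 A geometric inequality

We shall show that, along any path staying near a convex set, the distances from the points to the convex hull of that set and their successors have a sum that is sublinear in the length.

As in Manselli and Pucci [14], we average support functions of the remaining part of the path. Our paths need not be self-contracted, so we add a Calderón–Zygmund stopping time and an induction on the dimension. An inductive reduction also appears in [17].

Let $\mathbf B$ be the closed unit ball of $\mathbf R^d$, and let $I$ be a compact interval of positive length. Consider a $1$-Lipschitz curve $u:I\to\mathbf R^d$ and a measurable map $\nu:I\to\mathbf B$. The pair $(u,\nu)$ is *$\eta$-admissible* if, for all $s,t\in I$,

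$$\langle\nu(t),u(s)-u(t)\rangle\ge\begin{cases}-\eta(s-t)&\text{if }s\ge t,\\-\eta|I|&\text{if }s<t.\end{cases}$$

Let $\Omega_d(\eta)\in[0,1]$ be the supremum of $|I|^{-1}\int_I\langle\nu,u'\rangle$ over all such pairs.

**Lemma 6** *For every $d$, we have $\Omega_d(\eta)\to0$ as $\eta\to0$.*

*Proof* Since $\Omega_0=0$, it suffices to prove that

$$\Omega_d(\eta)\le\Omega_{d-1}(3\theta)+2\theta+C_d\,\eta\,\theta^{-2d-1}\qquad\text{for }0<2\eta\le\theta\le1.\tag{7}$$

By scaling, take $I=[0,1]$. For $v\in\mathbf B$, put

$$l_s(v)=\langle v,u(s)\rangle+\eta s,\qquad\phi_t(v)=\min\Big\{\min_{s\in[t,1]}l_s(v),\ \min_{s\in I}\langle v,u(s)\rangle+2\eta\Big\}.$$

The function $\phi_t(v)$ is concave in $v$ and nondecreasing in $t$, and $\phi_1-\phi_0\le2\eta$. Admissibility gives $\phi_t(\nu(t))=l_t(\nu(t))$.

For $J=[t_0,t_1]$, write $\Delta_J=\phi_{t_1}-\phi_{t_0}\ge0$. Since $l_s\ge\phi_s$,

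$$\langle\nu(t),u(t)-u(s)\rangle\le\Delta_J(\nu(t))\qquad\text{for }t_0\le s\le t\le t_1.\tag{8}$$

Call a dyadic interval $J$ *active* if $\sup_{\mathbf B}\Delta_J>\theta|J|$. The interval $I$ is not active. Let $\mathcal J$ be the family of maximal active intervals. Call $J\in\mathcal J$ *thin* if some unit vector $e$ satisfies $|\langle\nu(t),e\rangle|\le\theta$ for all $t\in J$. We split the integral into three parts.

*Outside the intervals of $\mathcal J$.* Let $t$ be such a point, not a dyadic rational, at which $u$ is differentiable. It lies in the right half of arbitrarily small dyadic intervals, none of which is active. Applying (8) with $s=t_0$ gives $\langle\nu(t),u'(t)\rangle\le2\theta$.

*Thin intervals.* The parent of $J$ is not active, so $\Delta_J\le2\theta|J|$. Projecting $u$ and $\nu$ onto $e^\perp$ changes $\langle\nu(t),u(s)-u(t)\rangle$ by at most $\theta|s-t|$. By (8), the projected pair is $3\theta$-admissible on $J$. Therefore

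$$\int_J\langle\nu,u'\rangle\le\big(\Omega_{d-1}(3\theta)+\theta\big)|J|.$$

*The other intervals of $\mathcal J$.* For such an interval $J$, we can choose $d$ vectors in $\nu(J)$, each at distance greater than $\theta$ from the span of the preceding ones. Thus $N_J=\operatorname{conv}(\{0\}\cup\nu(J))$ has volume at least $\theta^d/d!$.

Choose $v_0\in\mathbf B$ with $\Delta_J(v_0)>\theta|J|$. Since $\phi_{t_0}=\min\{\phi_{t_1},\min_{s\in J}l_s\}$, some $s\in J$ satisfies $\phi_{t_0}(v_0)=l_s(v_0)$. The concave function $\chi=\phi_{t_1}-l_s$ satisfies $\chi\le\Delta_J$, $\chi(v_0)>\theta|J|$ and $\chi(0)\ge0$. Also,

$$\chi(\nu(t))\ge l_t(\nu(t))-l_s(\nu(t))\ge-2|J|\qquad\text{for }t\in J.$$

Hence $\chi\ge-2|J|$ on $N_J$. By concavity, $\chi\ge\theta|J|/2$ on $(1-\frac\theta6)v_0+\frac\theta6N_J\subset\mathbf B$. It follows that

$$\int_{\mathbf B}\Delta_J\ge\frac{\theta^{2d+1}}{2\cdot6^d\,d!}\,|J|.$$

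Since $\sum_{J\in\mathcal J}\Delta_J\le2\eta$, these intervals have total length at most $C_d\eta\theta^{-2d-1}$. On them we use $\langle\nu,u'\rangle\le1$. Adding the three parts gives (7). □

**Proposition 7** *Let $k\ge1$ be an integer and let $\epsilon>0$. Let $(I_j)_{j\in\mathbf Z}$ be subsets of $\{1,\dots,N\}$ such that every element of $I_i$ precedes every element of $I_j$ when $i<j$. Set*

$$\mathcal K_j=\operatorname{conv}\Big(\mathcal S\cup\bigcup_{i\ge j+k}\{x_s:s\in I_i\}\Big),\qquad D_j=\max_{n\in I_j}\operatorname{dist}(x_n,\mathcal K_j),$$

*with $D_j=0$ if $I_j$ is empty. Then*

$$\sum_jD_j\le\epsilon\sum_{n\le N}\delta_n+C\max_{n\le N}\operatorname{dist}(x_n,\mathcal S),$$

*where $C$ depends only on $\epsilon$, $k$ and $d=\dim X$.*

*Proof* Let $R=\max_{n\le N}\operatorname{dist}(x_n,\mathcal S)$. Fix a residue class of $j$ modulo $k$. From each nonempty $I_j$ in that class, select a point attaining $D_j$. List these points in order as $v_1,\dots,v_M$.

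Let $y_i$ be the projection of $v_i$ onto $\mathcal C_i=\overline{\operatorname{conv}}(\mathcal S\cup\{v_l:l>i\})$. The contribution of the class to $\sum_jD_j$ is at most $\sum_i\|v_i-y_i\|$. The last term of this sum is at most $R$.

Let $u$ be the polygonal curve through $v_1,y_1,v_2,y_2,\dots,v_M$, parametrized by arc length. Both $\|v_i-y_i\|$ and $\|y_i-v_{i+1}\|$ are at most $\|v_i-v_{i+1}\|$. Hence the length $\ell$ of $u$ is at most $2\sum_{n\le N}\delta_n$. By convexity, $u$ stays within distance $R$ of $\mathcal S$.

Set $\nu=u'$ inside the segments $[v_i,y_i]$, and $\nu=0$ elsewhere. At a time $t$ inside the $i$-th such segment, the projection property gives $\langle\nu(t),y-u(t)\rangle\ge0$ for all $y\in\mathcal C_i\cup[u(t),y_i]$. This set contains $\mathcal S$ and the rest of the curve. At earlier points $y$ of the curve, the same product is therefore at least $-R$.

Thus $(u,\nu)$ is $\eta$-admissible if $R<\eta\ell$. Otherwise $\ell\le R/\eta$. In either case,

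$$\sum_{i<M}\|v_i-y_i\|=\int\langle\nu,u'\rangle\le\Omega_d(\eta)\,\ell+R/\eta .$$

Choose $\eta$ with $2k\,\Omega_d(\eta)\le\epsilon$, and sum over the classes. □

### 3.2 From a length estimate to the convergence rate

Our goal is to find a constant $C$ such that

$$\sum_{n\le N}\delta_n\le C\Big(1+\max_{n\le N}\operatorname{dist}(x_n,\mathcal S)\Big)\qquad\text{for infinitely many }N.\tag{9}$$

**Proposition 8** *Suppose that (9) holds, and that either $(x_n)$ is bounded or $(F_n)_{n\ge1}$ is bounded above. Then the conclusions of Theorem 1 hold.*

*Proof* Fix $x^*\in\mathcal S$. We claim that for each $\epsilon>0$ there is $C_\epsilon$ such that

$$\operatorname{dist}(x_n,\mathcal S)\le\epsilon\|x_n\|+C_\epsilon\qquad\text{for all }n.$$

This is clear for a bounded run. Suppose that $(F_n)$ is bounded above and the claim fails. Along a subsequence, $\|x_n\|\to\infty$, $x_n/\|x_n\|\to v$ and $\operatorname{dist}(x_n,\mathcal S)>\epsilon\|x_n\|$. Since $(\Psi_n)$ is bounded, $Av=0$. Convexity and lower-semicontinuity give

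$$F(x^*+tv)\le\liminf_n\frac{tF_n}{\|x_n\|}\le0\qquad\text{for }t\ge0.$$

Thus $x^*+\|x_n\|v\in\mathcal S$, and $\operatorname{dist}(x_n,\mathcal S)=o(\|x_n\|)$ along the subsequence. This contradiction proves the claim.

Since $\|x_n\|\le\|x_0\|+\sum_{s\le n}\delta_s$, the claim with $\epsilon$ small and (9) give $\sum_n\delta_n<+\infty$. In particular, the run converges.

Each interval $[2^j,2^{j+1})$ then contains an index $n$ with $\delta_n=o(2^{-j})$. At these indices,

$$H_n(x_n)\le\langle\xi_n,x_n-x^*\rangle=o(1/n).$$

Since $n\lambda_n^2\to0$ and $(W_n)$ is eventually nonincreasing, $W_n^2=o(1/n)$ along the whole sequence. By Lemma 5,

$$\Psi_n\le W_n^2\qquad\text{and}\qquad-2\kappa W_n\le F_n\le W_n^2/\lambda_n.$$

This yields (3), because $n^{-1/2}=o(1/(n\lambda_n))$. As $\inf_nn\lambda_n>0$, we get $F_n\to0$. The limit of the run is therefore feasible and, by lower-semicontinuity, optimal. □

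### 3.3 The length estimate for $q<1$

Introduce the rescaled quantities

$$h_n=\frac{\Psi_n}{\lambda_n^2}+\frac{F_n}{\lambda_n},\qquad\pi_n=\frac{2\Psi_n}{\lambda_n^2}+\frac{F_n}{\lambda_n},\qquad\pi_n^+=\max\{\pi_n,0\}.$$

By (6), $h_n\ge-\kappa^2$. The next lemma shows that $\pi_n^+$ bounds the energy supplied by the growing penalty. It also relates $\pi_n$ to any other iterate, earlier or later.

**Lemma 9** *Let $q<1$. For all large $n$,*

$$h_{n+1}+a\frac{\delta_{n+1}^2}{\lambda_{n+1}^2}\le h_n+\frac{\pi_n^+}n+\frac{\kappa^2}{n^2}.\tag{10}$$

*Moreover, $\lambda_n^{-2}\langle\xi_n,x_n-x^*\rangle\ge\pi_n$ for all $x^*\in\mathcal S$, and for every $s\ge1$,*

$$\frac{\langle\xi_n,x_n-x_s\rangle}{\lambda_n^2}\ge\Big(1-\frac{\lambda_s}{\lambda_n}\Big)\pi_n+\frac{\lambda_s}{\lambda_n}(h_n-h_s).\tag{11}$$

*Proof* By (4), the left-hand side of (10) is at most

$$(1+\tau_n)^2\frac{\Psi_n}{\lambda_n^2}+(1+\tau_n)\frac{F_n}{\lambda_n}=h_n+\tau_n\pi_n+\tau_n^2(\pi_n-h_n).$$

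Since $\tau_n+\tau_n^2\le1/n$ for large $n$, we obtain (10).

The second claim is (5) with $v=x^*$. For (11), take $v=x_s$ in (5) and use

$$\gamma\langle Ax_n-c,Ax_s-c\rangle\le\frac{\lambda_s}{\lambda_n}\Psi_n+\frac{\lambda_n}{\lambda_s}\Psi_s.\qquad\square$$

**Proposition 10** *If $q<1$, then (9) holds.*

*Proof* Choose $\sigma>0$ with $2\sigma<\min\{q,1-q\}$. Take $j_0$ so large that, for $n\ge2^{j_0}$, Lemmas 4 and 9 apply and (2) holds with $q_-=2\sigma$ and $q_+=1-2\sigma$.

Fix a large integer $J$, and let $N=2^{J+1}-1$. For $j_0\le j\le J$, set

$$I_j=\{2^j,\dots,2^{j+1}-1\},\qquad\Lambda_j=\lambda_{2^j},\qquad w_j^2=2^j\Lambda_j^2,$$

$$\ell_j^2=2^j\sum_{n\in I_j}\delta_n^2,\qquad P_j=2^{-j}\Big(\kappa^2+\sum_{n\in I_j}\pi_n^+\Big),\qquad p_j=w_j\sqrt{P_j}.$$

The sums $\sum_j\Lambda_j$ and $\sum_jw_j^2$ are bounded independently of $J$, the latter because $(\lambda_n)\in\ell^2$. We have $\Lambda_j/2\le\lambda_n\le\Lambda_j$ on $I_j$. The Cauchy–Schwarz inequality and (4) give

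$$\sum_{n\in I_j}\delta_n\le\ell_j,\qquad2^{-j}\sum_{n\in I_j}\frac{\|\xi_n\|}{\lambda_n^2}\le\frac{4b\,\ell_j}{w_j^2}.\tag{12}$$

For an integer $k\ge1$, put $\varepsilon_i=2^{-\sigma\max\{k,|i|\}}$ and $\varepsilon=\sum_{i\in\mathbf Z}\varepsilon_i$. Fix $k$, independently of $J$, so large that

$$\varepsilon\le\tfrac14\qquad\text{and}\qquad64\,b\,\varepsilon\le a.$$

Let $\mathcal K_j$ and $D_j$ be as in Proposition 7. Define

$$\hat p_j=\sum_{l=j_0}^J\varepsilon_{l-j}\,p_l,\qquad\hat\ell_j=\sum_{l=j_0}^J\varepsilon_{l-j}\,\ell_l.$$

Write $\Sigma_\ell$, $\Sigma_p$ and $\Sigma_D$ for the sums of $\ell_j$, $p_j$ and $D_j$ over $j_0\le j\le J$.

*Step 1: comparison with the future.* Let $n\in I_j$ and $s\in I_i$, with $j+k\le i\le J$. Then $\lambda_s/\lambda_n\le2\Lambda_i/\Lambda_j\le1/2$. By (10), $h_s-h_n\le\sum_{l=j}^iP_l$. For $j\le l\le i$, inequality (2) gives

$$\frac{\Lambda_i}{\Lambda_j}\cdot\frac{w_j^2}{w_l^2}=\frac{\Lambda_i}{\Lambda_l}\cdot2^{j-l}\frac{\Lambda_j}{\Lambda_l}\le2^{-2\sigma(i-j)}\le\varepsilon_{l-j}^2.$$

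Consequently, $\frac{\lambda_s}{\lambda_n}(h_s-h_n)\le2\hat p_j^2/w_j^2$. If $\pi_n>0$, Lemma 9 shows that

$$\frac{\langle\xi_n,x_n-v\rangle}{\lambda_n^2}\ge\frac{\pi_n}2-\frac{2\hat p_j^2}{w_j^2}$$

for all such points $v=x_s$ and all $v\in\mathcal S$. The same inequality then holds for all $v\in\mathcal K_j$. Hence

$$\pi_n^+\le2D_j\frac{\|\xi_n\|}{\lambda_n^2}+\frac{4\hat p_j^2}{w_j^2}\qquad\text{for every }n\in I_j.$$

Averaging over $I_j$ and using (12), we get $p_j^2\le\kappa^2\Lambda_j^2+8bD_j\ell_j+4\hat p_j^2$. Take square roots and sum. Since $\sum_j\hat p_j\le\Sigma_p/4$, we obtain

$$\Sigma_p\le C\Big(1+\sqrt{\Sigma_D\Sigma_\ell}\Big).\tag{13}$$

*Step 2: comparison with the past.* Consider the running minimum

$$\underline h_j=\min\{h_s:2^{j_0}\le s<2^{j+1}\}.$$

Let $j_0+k\le j<J$. Choose $i\le j-k$ and $s\in I_i$ with $h_s=\underline h_{j-k}$. For $n\in I_j$,

$$\frac{\lambda_n}{\lambda_s}\|x_n-x_s\|\le2\cdot2^{-2\sigma(j-i)}\sum_{l=i}^j\ell_l\le2\hat\ell_j.$$

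Multiplying (11) by $\lambda_n/\lambda_s\le1$ therefore gives

$$h_n\le\underline h_{j-k}+\pi_n^++2\hat\ell_j\frac{\|\xi_n\|}{\lambda_n^2}.$$

By averaging and (12), some $n\in I_j$ satisfies

$$h_n\le\underline h_{j-k}+P_j+\frac{8b\,\ell_j\hat\ell_j}{w_j^2}.$$

Sum (10) from this index up to $2^{j+2}-2$. This yields

$$\underline h_{j+1}+a\frac{\ell_{j+1}^2}{w_{j+1}^2}\le h_n+P_j+P_{j+1}.$$

Since $w_{j+1}^2\le2w_j^2$, the last two inequalities give

$$a\ell_{j+1}^2\le w_{j+1}^2\big(\underline h_{j-k}-\underline h_{j+1}\big)+4p_j^2+p_{j+1}^2+16b\,\ell_j\hat\ell_j.\tag{14}$$

The sequence $(\underline h_j)$ is nonincreasing and bounded below by $-\kappa^2$. Therefore

$$\sum_jw_{j+1}\sqrt{\underline h_{j-k}-\underline h_{j+1}}\le\Big(\sum_jw_j^2\Big)^{1/2}\Big((k+1)(\underline h_{j_0}+\kappa^2)\Big)^{1/2}\le C.$$

Take square roots in (14) and sum, absorbing $\ell_{j_0},\dots,\ell_{j_0+k}$ into the constant. We get

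$$\sqrt a\,\Sigma_\ell\le C+3\Sigma_p+4\sqrt{b\varepsilon}\,\Sigma_\ell.$$

By the choice of $k$, it follows that $\Sigma_\ell\le C(1+\Sigma_p)$.

*Step 3: conclusion.* Together with (13), this gives $\Sigma_\ell\le C(1+\Sigma_D)$. By (12), $\sum_{n\le N}\delta_n\le C(1+\Sigma_D)$, with $C$ independent of $J$. Proposition 7, with $\epsilon=1/(2C)$, gives (9). □

*Proof of Theorem 2* By Propositions 8 and 10, each of (i) and (ii) implies (iii). Conversely, (iii) implies that $(x_n)$ and $(F_n)$ converge. □

### 3.4 The effect of Slater's condition

Set $E_n=F_n+\Psi_n/\lambda_n$. Under $(\mathbf Q)$, the descent in each sweep absorbs the increase of the penalty, up to a telescoping term.

**Lemma 11** *Let $(\mathbf Q)$ hold. There is $K>0$ such that, for all large $n$, the quantity*

$$e_n=E_n+\frac{a\delta_n^2}{2\lambda_n}+K\lambda_n$$

*is positive and satisfies*

$$e_n+\frac{a\delta_n^2}{2\lambda_n}\le e_{n-1}.\tag{15}$$

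*In particular, $(F_n)_{n\ge1}$ is bounded above.*

*Proof* Let $Z_0$ be the span of $A(\operatorname{dom}F)-c$. By $(\mathbf Q)$, there are finitely many points $v_l\in\operatorname{dom}F$ such that the convex hull of the vectors $Av_l-c$ contains a ball of $Z_0$ centered at $0$, of radius $\varrho>0$.

Since $Ax_n-c\in Z_0$, some $l$ satisfies $\langle Ax_n-c,Av_l-c\rangle\le-\varrho\|Ax_n-c\|$. By (4), (5) and $(\mathbf H_2)$,

$$\big(\gamma\varrho-\lambda_n\|z^*\|\big)\|Ax_n-c\|\le b\delta_n\|x_n-v_l\|+\lambda_nF(v_l).$$

Hence there is $C_1$ such that, for large $n$,

$$\Psi_n\le C_1\big(\lambda_n^2+(1+\|x_n\|^2)\delta_n^2\big).$$

Lemma 5 gives $\tau_n(1+\|x_n\|^2)\to0$. Also, $\tau_n\lambda_n\le2(\lambda_n-\lambda_{n+1})$ for large $n$. Using (4), we eventually have

$$E_{n+1}+\frac{a\delta_{n+1}^2}{\lambda_{n+1}}\le E_n+\tau_n\frac{\Psi_n}{\lambda_n}\le E_n+\frac{a\delta_n^2}{2\lambda_n}+2C_1(\lambda_n-\lambda_{n+1}).$$

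Take $K>\max\{2C_1,\kappa^2\}$. Then (15) holds, and $e_n>0$ because $E_n\ge-\kappa^2\lambda_n$. Finally, $F_n\le e_n$. □

**Proposition 12** *If $(\mathbf Q)$ holds and $q=1$, then (9) holds.*

*Proof* Discard finitely many indices, so that (4) and (15) hold. We divide the remaining ones into three classes.

The first class consists of the indices with $e_{n-1}\le8K\lambda_n$. By (15), the sum of $\delta_n^2/\lambda_n$ over such indices in $[2^j,2^{j+1})$ is at most $C\lambda_{2^j}$. By Cauchy–Schwarz, the corresponding sum of $\delta_n$ is at most $C2^{j/2}\lambda_{2^j}$. This is summable in $j$ by (2).

The second class consists of the other indices with $e_n\le\frac78e_{n-1}$. Along this class $e_{n-1}$ decreases geometrically, and $\delta_n\le C\sqrt{e_{n-1}}$. Its total contribution to the length is also finite.

For the remaining indices, (15) gives

$$E_n=e_n-\frac{a\delta_n^2}{2\lambda_n}-K\lambda_n\ge\Big(\frac78-\frac18-\frac18\Big)e_{n-1}=\frac58e_{n-1}.$$

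Let $I_j$ be the set of these indices $n\le N$ for which $2^{-j-1}<e_{n-1}\le2^{-j}$. Define $\mathcal K_j$ and $D_j$ as in Proposition 7, with $k=2$.

If $n\in I_j$ and $s\in I_i$ with $i\ge j+2$, then $s>n$, and so

$$H_n(x_s)/\lambda_n\le E_s\le e_s\le2^{-j-2}.$$

Since $H_n$ is convex and vanishes on $\mathcal S$, the same bound holds on $\mathcal K_j$. On the other hand, $H_n(x_n)/\lambda_n=E_n\ge\frac5{16}2^{-j}$. The subdifferential inequality gives

$$2^{-j}\le16b\,D_j\,\delta_n/\lambda_n.$$

Multiply by $\delta_n$ and sum over $I_j$. By (15), $\sum_{n\in I_j}\delta_n^2/\lambda_n\le2^{1-j}/a$. Hence $\sum_{n\in I_j}\delta_n\le(32b/a)D_j$.

Altogether, $\sum_{n\le N}\delta_n\le C+(32b/a)\sum_jD_j$. Proposition 7, with $\epsilon=a/(64b)$, gives (9). □

*Proof of Theorem 1* Estimate (9) holds by Proposition 10 if $q<1$, and by Proposition 12 if $q=1$. The sequence $(F_n)$ is bounded above by Lemma 11. We conclude with Proposition 8. □

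**Remark 13** The algorithm enters these proofs only through (4). Theorems 1 and 2 therefore hold for any variant, such as one with a line search or inexact updates, that satisfies (4) with fixed constants $a,b>0$.

## 4 Illustration

### 4.1 Additive decompositions

Consider the decomposition of a signal $c$ into $m$ components,

$$\min\Big\{\sum_{i=1}^mg_i(x^i)\ :\ x^1+\dots+x^m=c\Big\},$$

where the $g_i$ are real-valued, convex and coercive. One example is the separation of a matrix into a low-rank part, a sparse part and noise. With explicit blocks, (1) reads

$$x^i\leftarrow\operatorname{prox}_{\lambda_ng_i}\Big(x^i-\gamma\Big(\sum_jx^j-c\Big)\Big).$$

Under $(\mathbf H_3)$, Theorem 1 gives convergence for every $\gamma\in(0,2)$ and every $m$. For simultaneous updates, the usual forward–backward condition is $\gamma\|A\|^2<2$, that is, $\gamma<2/m$.

### 4.2 A divergent run

With three blocks, a sweep can rotate the gradient by almost a right angle. The growing penalty can then drive an outward spiral. We prescribe such a spiral and recover the objective as a supremum of affine functions, following the classical construction in [16, Theorem 24.8].

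*Proof of Theorem 3* Choose $\rho\in(1-q,1/2)$, and put

$$\alpha=\tfrac12-\rho>0,\qquad\mu=q-2\alpha.$$

Then $0<\rho<\mu$ and $\mu+\alpha<1$. Fix $\omega>0$ so small that $\alpha e^{(\mu-\rho)\pi/\omega}\ge1+\rho/\omega$. Let $s=\rho+\mathrm i\omega$.

*Step 1: a scalar inequality.* For $u\in\mathbf R$, define

$$\psi(u)=e^{\rho u}\Big(\cos\omega u-\frac\rho\omega\sin\omega u\Big),\qquad D(u)=\alpha(e^{\mu u}-1)+\mu(e^{-\alpha u}-1)+1-\psi(u).$$

The first two terms of $D$ have a positive sum for $u\ne0$. Since $\psi'(u)=-\frac{|s|^2}{\omega}e^{\rho u}\sin\omega u$, we have $\psi\le1$ on $(-\infty,\pi/\omega]$. For $u\ge\pi/\omega$, the choice of $\omega$ gives $\psi(u)\le\alpha e^{\mu u}$, so $D(u)\ge1-\alpha-\mu>0$.

Thus $D(u)>0$ for all $u\neq0$. In view of its growth at $\pm\infty$,

$$\inf_{|u|\ge u_0}\frac{D(u)}{e^{\mu u}+e^{-\alpha u}}>0\qquad\text{for every }u_0>0.\tag{16}$$

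*Step 2: the constraint.* Identify $\mathbf R^2$ with $\mathbf C$. The first $m-1$ blocks are $y^1,\dots,y^{m-1}\in\mathbf C$. The last block is $(y^m,r)\in\mathbf C\times\mathbf R$, and is implicit. The objective will be $F=g(y^m,r)$, and the constraints are

$$By=0,\qquad r=0.$$

Here $B$ has columns $B_1,\dots,B_m\in\mathbf C^{m-1}$. The first $m-1$ columns are linearly independent, and $Bk=0$ for a vector $k$ with positive entries.

Let $U_{jl}=B_j^*B_l$ if $l>j$, or if $l=j$ and block $j$ is explicit. Let $U_{jl}=0$ otherwise. With $\mathbf e_m$ the last coordinate vector, a cyclic sweep is characterized by

$$(I-U)(y_n-y_{n-1})+B^*By_n=-\lambda_n\zeta_n\mathbf e_m,\qquad2r_n-r_{n-1}=-\lambda_n\beta_n,\tag{17}$$

where $(\zeta_n,\beta_n)\in\partial g(y_n^m,r_n)$.

Set $M=k^*(I-U)k/k_m^2$. We claim that $M/|M|$ can be made arbitrarily close to $\mathrm i$. First consider two degenerate choices, in which $e$ is a unit vector.

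- Let $m=3$, with the first two blocks explicit. Take $k=(1,1,\theta)$, $B_1=\sqrt2\,e$ and $B_2=-\sqrt2\exp(\mathrm i\theta)\,e$, and determine $B_3$ from $Bk=0$. Then
$$\theta^2M=2+\theta^2-2\cos\theta+2\mathrm i\sin\theta,$$
whose argument tends to $\pi/2$ as $\theta\downarrow0$.
- Let all blocks be implicit. Take $k=(1,\dots,1)$ and $B_j=\exp(-2\pi\mathrm ij/m)\,e$. Then
$$M=\frac m2\Big(3+\mathrm i\cot\frac\pi m\Big),$$
whose argument tends to $\pi/2$ as $m\to\infty$.

Now perturb $B_1,\dots,B_{m-1}$ slightly, so that they become independent and, in the first case, $\|B_1\|^2,\|B_2\|^2<2$. Define $B_m$ by $Bk=0$. The claim follows by continuity, and $(\mathbf H_4)$ holds.

*Step 3: the trajectory.* Consider the matrix polynomial $T(z)=B^*B+z(I-U)$. The kernel of $B^*B$ is spanned by $k$, so $\operatorname{adj}(B^*B)=\varkappa kk^*$ for some $\varkappa>0$. The vector polynomial

$$R(z)=(\varkappa k_m^2)^{-1}\operatorname{adj}\big(T(z)\big)\mathbf e_m$$

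has last component $1+O(z)$. By Jacobi's formula,

$$T(z)R(z)=\frac{\det T(z)}{\varkappa k_m^2}\,\mathbf e_m=\big(Mz+O(z^2)\big)\mathbf e_m.$$

Let $\Delta$ be the backward difference, $(\Delta p)(t)=p(t)-p(t-1)$, and let $c_0=(\omega|M|)^{-1/2}$. For large real $t$, set

$$y(t)=R(\Delta)\,c_0t^s,\qquad r(t)=\sqrt\mu\,t^{-\alpha}.$$

Then $T(\Delta)y$ is a multiple of $\mathbf e_m$. Hence (17), with step $t^{-q}$, holds exactly for suitable functions $\zeta(t)$ and $\beta(t)$. Write $Y=(y^m,r)$ and $G=(\zeta,\beta)$.

Let $\epsilon>0$. Choose $M/|M|$ close enough to $\mathrm i$, and then $t_0$ large enough. For $t\ge t_0$,

$$Y(t)\approx\big(c_0t^s,\ \sqrt\mu\,t^{-\alpha}\big),\qquad G(t)\approx\Big(-\frac{\mathrm is}{\omega c_0}\,t^{s-1+q},\ -\sqrt\mu\,t^{q-\alpha}\Big).\tag{18}$$

Here $\approx$ means that each component, and its derivative, agrees with the displayed one up to a factor within $\epsilon$ of $1$. Indeed, $\Delta$ commutes with differentiation, $\Delta t^s=st^{s-1}+O(t^{\rho-2})$, and $\Delta^jt^s=O(t^{\rho-j})$.

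*Step 4: the objective.* In this step, the constants in $O(\epsilon)$ depend only on $q$, $\rho$ and $\omega$. Define

$$\Phi(t)=\alpha t_0^\mu+\int_{t_0}^t\langle G,Y'\rangle.$$

By (18), $\langle G(t),Y'(t)\rangle=(\alpha\mu+O(\epsilon))t^{\mu-1}$, so $\Phi(t)=(\alpha+O(\epsilon))t^\mu$. For $t\ge t_0$ and $t'=te^u\ge t_0$, we also get

$$\langle G(t),Y(t')\rangle=t^\mu\Big[\psi(u)-\mu e^{-\alpha u}+O(\epsilon)\big(e^{\rho u}+e^{-\alpha u}\big)\Big].$$

We claim that, for $\epsilon$ small enough,

$$\mathcal D(t,t'):=\Phi(t')-\Phi(t)-\langle G(t),Y(t')-Y(t)\rangle\ge0\qquad\text{for all }t,t'\ge t_0.\tag{19}$$

For $t'$ near $t$, use the identity

$$\mathcal D(t,t')=\int_t^{t'}\!\int_t^{t_2}\langle G'(t_1),Y'(t_2)\rangle\,dt_1\,dt_2.$$

For the model functions in (18), the integrand is homogeneous of degree $\mu-2$. At $t_1=t_2=t$, it equals $\big(|s|^2+\alpha\mu(\alpha+\mu)\big)t^{\mu-2}>0$. Hence there is $u_0>0$, depending only on $q$, $\rho$ and $\omega$, such that (19) holds for $|u|\le u_0$ and all small $\epsilon$.

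For $|u|\ge u_0$, the preceding formulas give

$$t^{-\mu}\mathcal D(t,t')=D(u)+O(\epsilon)\big(e^{\mu u}+e^{-\alpha u}\big).$$

This is positive for small $\epsilon$ by (16), which proves (19). Decreasing $\epsilon$ if necessary, we also have $\Phi(t)\ge\alpha t^\mu/2$ and

$$\Phi(t)-\langle G(t),Y(t)\rangle=\big(\alpha+\mu-1+O(\epsilon)\big)t^\mu<0.\tag{20}$$

For $v\in\mathbf C\times\mathbf R$, define

$$g(v)=\max\Big\{\|v\|,\ \sup_{t\ge t_0}\big[\Phi(t)+\langle G(t),v-Y(t)\rangle\big]\Big\}.$$

This function is convex and lower-semicontinuous, and $g(0)=0$ by (20). Since $g\ge\|\cdot\|$ and $B_1,\dots,B_{m-1}$ are independent, the origin is the unique solution. Hypothesis $(\mathbf H_2)$ holds with $z^*=0$.

Since $\mu>\rho$, we have $\Phi(t)\ge\|Y(t)\|$ for large $t$. For such $t$, (19) gives $g(Y(t))=\Phi(t)$ and $G(t)\in\partial g(Y(t))$. By (17), for every large $n_0$ the points

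$$x_n=\big(y(n+n_0),\,r(n+n_0)\big)$$

form a run with steps $(n+n_0)^{-q}$. Along this run, $\|x_n\|$ grows like $n^\rho$ and $F(x_n)$ grows like $n^\mu$. □

**Remark 14** For $m=2$, the relation $Bk=0$ forces $M$ to be real. The rotation used above is then unavailable, in agreement with the convergence theorem of [15].

**Remark 15** We have not determined whether Theorem 2 holds for $q=1$, nor whether Theorem 1 holds for irregular steps for which the limit $q$ does not exist. The constants in Lemma 6 depend on the dimension, and we make no claim in infinite-dimensional spaces.
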